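# Attaining the Exact Trade-off in Invariant Representation Learning at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant representation learning (IRepL) seeks a representation that predicts a target while depending little on a semantic attribute. Sadeghi, Dehdashtian and Boddeti solved a kernel version of this problem through an eigenvalue problem. Their solution treats a weighted sum of the two objectives, and their dependence measure detects all dependence only under a normality assumption. Two questions follow: 1) *Can the exact bi-objective trade-off be attained from data for an arbitrary distribution?* and 2) *How many samples does this take?* We answer both for a dependence measure that vanishes only under independence and agrees with theirs under normality. We give an algorithm with closed-form updates that competes with all encoders and meets a prescribed invariance budget $\epsilon$ with high probability. For a $d$-dimensional target, it loses $\tilde O((n\epsilon)^{-2/(d+2)}+(n\epsilon)^{-1/2})$ in utility, plus terms due to two ordinary regressions. This rate does not involve the dimension of the input or of the attribute. We prove lower bounds that match every term up to a logarithmic factor, also for infinite-dimensional target kernels. Finally, we determine exactly when the eigenvalue solution gives the true trade-off.

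## 1 Introduction

In fair or private learning, a representation $Z$ of an input $X$ should retain information about a target $Y$ and discard information about a semantic attribute $S$. When $Y$ and $S$ are dependent, these goals conflict.

Sadeghi et al. (2022) studied this conflict with encoders in a reproducing kernel Hilbert space (RKHS) $\mathcal H_X$ and the measure
$$\mathrm{Dep}(Z,S)=\sum_{j=1}^r\sum_{\beta}\mathrm{Cov}^2(Z_j,\beta(S)),$$
where $\beta$ runs over an orthonormal basis of an RKHS $\mathcal H_S$. Their main theorem (Theorem 3 there) uses generalized eigenfunctions to solve
$$\sup_{\boldsymbol f\in\mathcal A_r}\ \mathrm{Dep}(\boldsymbol f(X),Y)-\nu\,\mathrm{Dep}(\boldsymbol f(X),S).\tag{1}$$
Here $\mathcal A_r\subset\mathcal H_X^r$ is defined by $\mathrm{Cov}(f_i(X),f_j(X))+\gamma\langle f_i,f_j\rangle=\delta_{ij}$, and $\nu=\lambda/(1-\lambda)$ in their notation.

This result has two limitations. First, without normality, $\mathrm{Dep}(Z,S)$ can vanish even when $Z$ determines $S$. Second, (1) does not enforce a given level of invariance. The authors leave other universal measures and the bi-objective problem as future work.

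We remove both limitations. Let $\phi$ and $\psi$ be the kernel feature maps of $Y$ and $S$, and define
$$U(Z)=\mathrm{Var}\big(\mathbb E[\phi(Y)\mid Z]\big),\qquad D(Z)=\mathrm{Var}\big(\mathbb E[\psi(S)\mid Z]\big).$$
These are the reductions in squared error achieved by the best target predictor and the best adversary among all Borel functions of $Z$.

**Definition 1.** For $\epsilon\ge0$ and $\nu>0$, the exact trade-off and its scalarization are
$$\mathcal T(\epsilon)=\sup\{U(Z):D(Z)\le\epsilon\},\qquad V_\nu=\sup_Z J_\nu(Z),\qquad J_\nu=U-\nu D.$$
The suprema run over all encoders, including randomized ones.

**Summary of Contributions:** i) We give a necessary and sufficient condition for the eigenvalue solution to equal $V_\nu$ (Theorem 2). ii) We give a one-pass algorithm that approaches $V_\nu$ with no assumption on the shape of the distribution (Theorem 3). iii) Our main result approaches $\mathcal T(\epsilon)$ while guaranteeing $D(Z)\le\epsilon$ with high probability (Theorem 4). iv) We show that both algorithms are minimax optimal up to a factor $O(\log n)$ (Theorem 5). v) We show that computing $V_\nu$ exactly is NP-hard, and that (1) can overstate it by any factor.

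## 2 Related Work

### 2.1 Invariant Representation Learning

Kong et al. (2025) estimate and penalize a universal dependence measure for continuous attributes. Akbari et al. (2025) avoid the normality assumption by minimizing the Hilbert–Schmidt Independence Criterion (HSIC) through non-convex optimization. Jovanović et al. (2023) and Luo et al. (2023) certify fairness with high confidence, the former by using finite-valued encoders as we do. These works do not bound the distance to the optimal front over all encoders.

### 2.2 Adversarial Representation Learning

Our algorithm lets the encoder best-respond to a no-regret adversary. This scheme is due to Freund and Schapire (1999), and Agarwal et al. (2019) used it, with discretized predictions, for fair regression. Keeping one running average per prediction is the "calibeating" idea of Foster and Hart (2023). Our step size is that of Lacoste-Julien et al. (2012). The main task in our upper bounds is to obtain a $1/n$ rate against the *optimal* adversary of the final encoder, in an infinite-dimensional space.

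### 2.3 Trade-Offs in Invariant Representation Learning

**Restricted Attributes:** Chzhen and Schreuder (2022) determine a trade-off for regression with finitely many observed groups. Kozdoba et al. (2025) and Generali Lince et al. (2026) compute fronts for a binary attribute. The closest algorithm to ours is that of Taturyan et al. (2024). It post-processes regression estimates by stochastic optimization, for a scalar target and finitely many groups. These works use other fairness measures, so their rates are not directly comparable with ours.

**Exact Trade-Off versus Bounds:** Zhao et al. (2022) give a spectral bound for regression that is attained under regularity conditions. Tamura (2018) gives the analogue in Bayesian persuasion. The inequality in Theorem 2 is of this type. For a known distribution, exact duality theorems are due to Kramkov and Sîrbu (2024) and Dworczak and Kolotilin (2024). Corollary 3.1 is a discretized form of their duality.

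**Learning the Optimal Encoder:** We know of no earlier method that provably attains the exact front from samples for general $Y$ and $S$, and of no minimax rate for this task.

### 2.4 Kernel Method

The quantity $D$ is the unnormalized kernel measure of association of Deb et al. (2020). Our algorithms start from estimates of conditional mean embeddings. Following Balakrishnan et al. (2023), we treat these estimates as black boxes of a given accuracy.

## 3 Problem Setting

### 3.1 Notation

For a Hilbert-valued random variable, $\mathrm{Var}(W)=\mathbb E\|W-\mathbb EW\|^2$. We write $[k]=\{1,\dots,k\}$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

### 3.2 Problem Setup

An encoder is a Markov kernel that draws $Z$, in a standard Borel space, from $X$ alone. A learned encoder is held fixed and evaluated on a fresh copy of $(X,Y,S)$.

**Assumption 1.** The kernels $k_X,k_Y,k_S$ are Borel, are bounded by one, and have separable RKHSs. The space $\mathcal H_X$ is dense in $L^2(P_X)$.

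Put $a(x)=\mathbb E[\phi(Y)\mid X=x]$ and $b(x)=\mathbb E[\psi(S)\mid X=x]$. Then $U(Z)=\mathrm{Var}(\mathbb E[a\mid Z])$ and $D(Z)=\mathrm{Var}(\mathbb E[b\mid Z])$.

The learner receives i.i.d. samples $(x_i,y_i,s_i)$ and two *pilot estimates* $\hat a,\hat b$. These are fixed Borel functions with values in the unit balls of $\mathcal H_Y$ and $\mathcal H_S$, and
$$\|\hat a-a\|_{L^2}\le\eta_Y,\qquad\|\hat b-b\|_{L^2}\le\eta_S .$$
If $Y$ and $S$ are known functions of $X$, both errors can be taken to be zero. In general, kernel ridge regression on a separate sample makes them tend to zero for every distribution (Appendix F).

Let $\mathcal C$ be the convex hull of the range of $\phi$. A *codebook of radius $h$* is a set $\{u_1,\dots,u_k\}\subset\mathcal C$ that has a point within distance $h$ of each point of $\mathcal C$. Let $\mathcal N(h)$ be the least size of such a set. Our rates are expressed through
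$$\rho(N)=\inf_{h>0}\Big\{h^2+\frac{\mathcal N(h)}N\Big\},\qquad N\ge1.$$
Always $1/N\le\rho(N)\le5$. If $\mathcal C$ has dimension $d$, volume bounds give $\rho(N)\asymp N^{-2/(d+2)}$. This covers $d$-dimensional regression with the linear kernel and classification with $d+1$ classes. For any continuous kernel on a compact target space, $\mathcal C$ is totally bounded and $\rho(N)\to0$.

## 4 Choice of Dependence Measure

The next lemma shows that $D$ is universal and extends $\mathrm{Dep}$. Parts (ii)–(iv) also hold for $U$.

**Lemma 1.**

(i) If $k_S$ is characteristic, then $D(Z)=0$ iff $Z$ and $S$ are independent. Moreover, $\mathrm{HSIC}(Z,S)\le D(Z)$ for every kernel on $Z$ bounded by one.

(ii) Post-processing $Z$ cannot increase $D$. If an encoder is chosen at random, $D$ is at most the average of the individual values, with equality when the choice is revealed.

(iii) Replacing $b$ by $b'$ changes $\sqrt{D(Z)}$ by at most $\|b-b'\|_{L^2}$.

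(iv) If $Z\in\mathbb R^r$ has identity covariance, then $\mathrm{Dep}(Z,S)\le D(Z)$. Equality holds if $(Z,\beta(S))$ is Gaussian for each basis function $\beta$.

(v) If $X$ has no atoms, restricting to deterministic Borel encoders changes neither $V_\nu$ nor $\mathcal T(\epsilon)$ for $\epsilon>0$.

*Proof.* The statements rest on the fact that conditional expectation is an orthogonal projection. See Appendix A. ∎

## 5 Exact Trade-Off

We first compare (1) with Definition 1. Let $K_\nu$ be the supremum of (1) over $r\ge0$ and $\gamma>0$. With $\bar a=a-\mathbb Ea$ and $\bar b=b-\mathbb Eb$, define a self-adjoint trace-class operator on $L^2(P_X)$ by
$$Bf=\langle\bar a,\mathbb E[f\bar a]\rangle-\nu\langle\bar b,\mathbb E[f\bar b]\rangle .$$
Let $(f_j)$ be orthonormal eigenfunctions for all its positive eigenvalues $\tau_j$, and $(g_j)$ for all its negative eigenvalues.

**Theorem 2.** We have $V_\nu\le K_\nu=\sum_j\tau_j$. Equality holds iff
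$$\mathbb E[g_j(X)\mid f_1(X),f_2(X),\dots]=0\quad\text{for all }j,\tag{2}$$
and then $Z=(f_j(X))_j$ is optimal. In particular, (2) holds if this $Z$ is jointly Gaussian with each $\beta(S)$.

*Proof.* We write $J_\nu(Z)$ as the trace of $B$ against conditional expectation given $Z$. The details are in Appendix B. ∎

The solution of Sadeghi et al. therefore gives the exact value precisely under (2). The following algorithm needs no such condition.

**Algorithm 1.** The inputs are $\nu$, a codebook, the pilots and $x_1,\dots,x_n$. Set $t^0_z=0\in\mathcal H_S$ for $z\in[k]$. For $i=1,\dots,n$:

1. Breaking ties by the smallest index, define
$$\pi^i(x)=\arg\min_{z\in[k]}\big\{\|\hat a(x)-u_z\|^2-\nu\|\hat b(x)-t^{i-1}_z\|^2\big\},\qquad z_i=\pi^i(x_i).$$
2. If this is the $l$-th time that $z_i$ is chosen, set
$$t^i_{z_i}=t^{i-1}_{z_i}+\tfrac2{l+1}\big(\hat b(x_i)-t^{i-1}_{z_i}\big),$$
and leave the other coordinates of $t$ unchanged.

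The output encoder is $Z=\pi^I(X)$. The index $I$ is uniform on $[n]$, is drawn afresh for each input, and is not revealed.

From now on the codebook has radius $h$ and size $k$. We fix $0<\delta<1$ and put $L=\log(20kn^2/\delta)$.

**Theorem 3.** For every distribution, with probability at least $1-\delta$, Algorithm 1 satisfies
$$V_\nu-J_\nu(Z)\le h^2+C\Big(\frac{\nu kL}n+\eta_Y+\sqrt\nu\,\eta_S+\nu\eta_S^2\Big).$$

*Proof.* The step size is about twice that of a running mean. This leaves a negative term in the adversary's regret, which absorbs the martingale fluctuations. See Appendix C. ∎

For a binary target and exact pilots, the error is $\tilde O((\nu/n)^{2/3})$ whatever $X$ and $S$ are. The proof also gives the population value.

**Corollary 3.1.** *Value and Embedding Dimensionality:* The number
$$\mathrm{Var}(a)-\nu\mathrm{Var}(b)-\max_{\|t_1\|,\dots,\|t_k\|\le1}\mathbb E\min_z\big\{\|a-u_z\|^2-\nu\|b-t_z\|^2\big\}$$
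lies in $[V_\nu-h^2,V_\nu]$. Since $Z$ can be released as $u_Z$, the representation needs at most $\dim\mathcal C$ coordinates.

We now turn to the bi-objective problem. Fix $0<\epsilon\le1$. For a large absolute constant $C_0$, put
$$\kappa=C_0\Big(\frac{kL}{n\epsilon}+\sqrt{\frac L{n\epsilon}}\Big).$$

**Algorithm 2.** If $\kappa\ge1/2$, return a constant encoder. Otherwise use three independent batches of $n$ samples.

1. On the first batch, run Algorithm 1 with $\nu_j=4j/(n\epsilon)$ for each $j\in[n]$. Call the outputs $\pi_j$, and let $\pi_0$ be the constant encoder $Z=1$.
2. For each $j\ge1$, encode the second batch with $\pi_j$. Let $\tilde m_{jz}$ be the average of $\psi(s_i)$ over the samples sent to $z$, or $0$ if there are none. Let $\tilde\mu$ be the average over the whole batch.
3. For each $j\ge0$, encode the third batch with $\pi_j$. Let $R_j^{\rm emp}$ be the average of $\|\hat a(x_i)-u_{z_i}\|^2$. Set $D_0^{\rm emp}=0$. For $j\ge1$, let $D_j^{\rm emp}$ be the average of $\|\psi(s_i)-\tilde\mu\|^2-\|\psi(s_i)-\tilde m_{jz_i}\|^2$.
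4. Return $\sum_j\theta_j\pi_j$, where the probability vector $\theta$ minimizes $\sum_j\theta_jR_j^{\rm emp}$ subject to $\sum_j\theta_jD_j^{\rm emp}\le(1-2\kappa)\epsilon$.

**Theorem 4 (main).** For every distribution and all pilots, with probability at least $1-\delta$, Algorithm 2 satisfies $D(Z)\le\epsilon$ and
$$\mathcal T(\epsilon)-U(Z)\le h^2+C\Big(\frac{kL}{n\epsilon}+\sqrt{\frac L{n\epsilon}}+\eta_Y+\frac{\eta_S}{\sqrt\epsilon}\Big).$$

*Proof.* Linear programming duality shows that some mixture of the $\pi_j$ is nearly optimal. The last two batches identify one. See Appendix D. ∎

The algorithm does not use $\eta_Y$ or $\eta_S$. Poor pilots cost utility but do not weaken the invariance guarantee.

The next theorem shows that every term is needed. Consider learners that see the pilots and $n$ samples. Call a learner *$\epsilon$-valid* if $D(Z)\le\epsilon$ with probability at least $1-1/n$, for every distribution and all pilots. The suprema below run over distributions and pilots with errors at most $\eta_Y$ and $\eta_S$.

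**Theorem 5.** Let $k_Y$ be any kernel as in Assumption 1 with two feature vectors at distance at least one. Let $k_S$ be the kernel $\mathbf 1\{s=s'\}$ on $\mathbb N$ or a Gaussian kernel on $\mathbb R$.

(a) For $1\le\nu\le n$, every learner has
$$\sup\mathbb E\,[V_\nu-J_\nu(Z)]\ge c\min\{1,\ \rho(n/\nu)+\eta_Y+\sqrt\nu\,\eta_S\}.$$

(b) For $1/n\le\epsilon\le1/36$, every $\epsilon$-valid learner has
$$\sup\mathbb E\,[\mathcal T(\epsilon)-U(Z)]_+\ge c\min\Big\{1,\ \rho(n\epsilon)+\frac1{\sqrt{n\epsilon}}+\eta_Y+\frac{\eta_S}{\sqrt\epsilon}\Big\}.$$

Both bounds are attained up to a factor $C\log(2n)$.

*Proof.* Near each point of a packing of $\mathcal C$, we bias the target by a hidden sign that depends on the attribute. No encoder does well both before and after the unobserved signs are flipped. See Appendix E. ∎

**Remark.** At $\epsilon=1/n$, a constant loss of utility is unavoidable. Also, $\rho(N)\to0$ iff $\mathcal C$ is totally bounded. In the setting of Theorem 5 with exact pilots, this condition is therefore necessary and sufficient for learning the trade-off uniformly over distributions.

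### 5.1 Numerical Complexity

**Computational Complexity:** Each $t_z$ is a combination of the vectors $\hat b(x_i)$ sent to $z$. Algorithm 1 thus needs $O(n(n+k))$ inner products, and encoding a new point needs $O(n+k)$. Algorithm 2 makes $n$ such runs and solves a linear program with two constraints.

**Hardness of the Exact Value:** For arbitrary kernels, computing $V_1$ is NP-hard. Let $\mathbf G$ be the adjacency matrix of a circulant graph with $m$ vertices and clique number $q$. Take $X=Y=S$ uniform on the vertices, with Gram matrices $\mathbf K_Y=\mathbf I+\mathbf G/m$ and $\mathbf K_S=\mathbf I$. If $\boldsymbol p_Z$ is the posterior of $X$ and $\bar{\boldsymbol p}$ is uniform, then
$$mJ_1(Z)=\mathbb E[\boldsymbol p_Z^T\mathbf G\boldsymbol p_Z]-\bar{\boldsymbol p}^T\mathbf G\bar{\boldsymbol p}.$$
The maximum of $\boldsymbol p^T\mathbf G\boldsymbol p$ on the simplex is $1-1/q$, attained by the uniform law on a largest clique (Motzkin and Straus, 1965). Let $Z$ be uniform among the rotations that move a fixed largest clique onto a set containing $X$. Every posterior then attains the maximum, so $V_1$ determines $q$. Computing $q$ for circulant graphs is NP-hard (Codenotti et al., 1998).

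### 5.2 Target Task Performance

The proofs bound the risk of the codeword $u_Z$ itself, so no further predictor has to be trained. For the linear kernel, $\mathbb E\|Y-u_Z\|^2$ is within the bound of Theorem 4 of the least MSE over all encoders and predictors with $D\le\epsilon$.

For classification with $k$ classes and one-hot $\phi$, replace $\|\hat a(x)-u_z\|^2$ by $1-\hat a_z(x)$ in both algorithms. Appendix D covers this cost too. The resulting classifier has $D\le\epsilon$, and its misclassification rate is optimal under this constraint up to the same bound with $h=0$.

## 6 Illustrative Example

Let $X=Y$ equal $\pm1$ with probability $p/2$ each, and $0$ otherwise. Let $S=|Y|$, and use linear kernels for $Y$ and $S$. The only positive eigenfunction of $B$ is $Y/\sqrt p$, so $K_\nu=p$. This encoder has full utility and $\mathrm{Dep}(Z,S)=0$, yet it determines $S$.

For any encoder, $|\mathbb E[Y\mid Z]|\le\mathbb E[S\mid Z]$, and hence $U\le p^2+D$. Equality holds for $Z=Y$. It also holds, with $D=0$, for the encoder that replaces $0$ by a random sign. Mixing the two and revealing the choice gives
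$$\mathcal T(\epsilon)=\min\{p,\ p^2+\epsilon\}.$$
Thus $K_\nu/V_\nu=1/p$ for every $\nu\ge1$.

## 7 Conclusion

The exact bi-objective trade-off can be learned without normality, with a guarantee of invariance, at the minimax rate up to a logarithm. Beyond the two regressions, this rate depends on the kernels only through the covering numbers of the target features.

Our lower bounds use attributes with many distinguishable values, so faster rates may be possible for a fixed small attribute space. Removing the logarithm and evaluating the algorithms on real data remain open.

## A Proof of Lemma 1

Let $M=\mathbb E[\bar b\mid Z]$, so that $D=\mathbb E\|M\|^2$.

(i) $M=0$ says that the conditional and marginal laws of $S$ have the same embedding almost surely. For a characteristic kernel this is independence. Also, $\mathrm{HSIC}=\|\mathbb E[k_Z(Z,\cdot)\otimes M]\|^2\le\mathbb E\|M\|^2$.

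(ii) The first claim is Jensen's inequality. A revealed choice gives the average because it is independent of $X$. Hiding it is post-processing.

(iii) The map $b\mapsto M$ is an orthogonal projection in $L^2$.

(iv) The centered coordinates of $Z$ are orthonormal. Apply Bessel's inequality to each coordinate of $M$. In the Gaussian case these coordinates are affine in $Z$, so equality holds.

(v) By martingale convergence and (ii), we may take $Z$ finite-valued, at an arbitrarily small loss in $U$. Approximate $(a,b)$ in $L^2$ by a simple function $W$ of $X$. Split each level set $\{W=w\}$ into Borel pieces of probabilities $\mathbb P(W=w,Z=z)$. This defines a deterministic $Z'$ with $(W,Z')$ distributed as $(W,Z)$. By (iii), $(U,D)$ changes arbitrarily little. For $\mathcal T(\epsilon)$, first erase $Z$ with a small probability to make the constraint strict. ∎

## B Proof of Theorem 2

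For $\boldsymbol f\in\mathcal A_r$ with centered coordinates $\varphi_j$, the objective (1) equals $\mathrm{Tr}[PB]$, where $P=\sum_j\varphi_j\otimes\varphi_j$. Since $\mathrm{Cov}(\boldsymbol f(X))\preceq I$, we have $0\preceq P\preceq I$. Hence $K_\nu\le\sum_j\tau_j$.

Conversely, approximate $f_1,\dots,f_r$ in $L^2$ by elements of $\mathcal H_X$. Multiply the resulting vector by $(\mathrm{Cov}+\gamma\,\mathrm{Gram})^{-1/2}$ to bring it into $\mathcal A_r$. Letting $\gamma$ and then the approximation error tend to zero gives $K_\nu\ge\sum_{j\le r}\tau_j$.

In coordinates, $B=\sum_i\bar a_i\otimes\bar a_i-\nu\sum_i\bar b_i\otimes\bar b_i$. Regard $B$ as an operator on $L^2$ of the whole probability space, and take its trace against $\mathbb E[\cdot\mid Z]$. If $-\tau_j'$ are the negative eigenvalues, this gives
$$J_\nu(Z)=\sum_j\tau_j\|\mathbb E[f_j\mid Z]\|_{L^2}^2-\sum_j\tau'_j\|\mathbb E[g_j\mid Z]\|_{L^2}^2 .$$
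So $V_\nu\le K_\nu$, and under (2) the representation $(f_j)_j$ attains $K_\nu$.

Suppose that $J_\nu(Z_m)\to K_\nu$. Then $\mathbb E[f_j\mid Z_m]\to f_j$ and $\mathbb E[g_j\mid Z_m]\to0$ in $L^2$ for each $j$. For every bounded Lipschitz function $\varphi$,
$$\mathbb E[g_j\varphi(f_1,\dots,f_r)]=\lim_m\mathbb E\big[g_j\,\varphi(\mathbb E[f_1\mid Z_m],\dots,\mathbb E[f_r\mid Z_m])\big]=0 .$$
This proves (2).

In the Gaussian case, $\mathbb E[\beta(S)\mid Z]$ lies in the closed span of $1$ and the $f_j$. As in Lemma 1(iv), $J_\nu(Z)\ge\sum_j\langle f_j,Bf_j\rangle=K_\nu$. ∎

## C Proofs of Theorem 3 and Corollary 3.1

We use the Bernstein form of Pinelis (1994, Theorem 3.4). Consider a martingale in a separable Hilbert space, started at zero, with increments of norm at most $\alpha$. Suppose their conditional second moments sum to at most $v$ almost surely. Then its final norm exceeds $\sqrt{2vL}+2\alpha L/3$ with probability at most $2e^{-L}$.

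**Lemma 6.** Let $(z_i,w_i)_{i\le n}$ be adapted, with $z_i\in[k]$ and $\|w_i\|\le2$. Put
$$N_z=\sum_i\mathbf 1\{z_i=z\},\qquad W_z=\sum_i\mathbf 1\{z_i=z\}w_i .$$
Define $\bar N_z$ and $\bar W_z$ by replacing each summand with its conditional expectation $\mathbb E_{i-1}$ given the past. With probability at least $1-4kne^{-L}$, every $z$ with $\bar N_z\ge100L$ satisfies
$$\|W_z-\bar W_z\|^2\le16L\bar N_z,\qquad\bar N_z/2\le N_z\le2\bar N_z .$$

*Proof.* Fix $z$ and $q\in[n]$. Stop both martingales just before the running value of $\bar N_z$ exceeds $q$; this rule is predictable. Apply the inequality with $\alpha=4$ and $v=4q$, and take a union bound over $z$ and $q$. Now choose $q=\lceil\bar N_z\rceil\le1.01\bar N_z$. Both deviations are at most $\sqrt{8qL}+8L/3\le4\sqrt{L\bar N_z}\le0.4\bar N_z$. ∎

Write $c_z=\|a-u_z\|^2$ and $\hat c_z=\|\hat a-u_z\|^2$. For a $[k]$-valued encoder $\pi$, let
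$$R(\pi)=\mathbb Ec_Z(X),\qquad\hat R(\pi)=\mathbb E\hat c_Z(X),\qquad\hat D(\pi)=\mathrm{Var}(\mathbb E[\hat b\mid Z]).$$
Then
$$0\le R,\hat R\le4,\qquad|R-\hat R|\le4\eta_Y,\qquad\big|\sqrt D-\sqrt{\hat D}\big|\le\eta_S.\tag{3}$$
For $t=(t_z)_{z\in[k]}$ with all $\|t_z\|\le1$, define
$$F(\pi,t)=\mathbb E\big[\hat c_Z-\nu\|\hat b-t_Z\|^2\big],\qquad\Phi(t)=\min_\pi F(\pi,t)=\mathbb E\min_z\big\{\hat c_z-\nu\|\hat b-t_z\|^2\big\}.$$
The function $\Phi$ is concave and continuous on a weakly compact convex set. It therefore has a maximizer $t^*$, which does not depend on the sample.

**Lemma 7.** With probability at least $1-(1+4kn)e^{-L}$, the output $\pi$ of Algorithm 1 satisfies, for every $[k]$-valued encoder $\pi'$,
$$\hat R(\pi)+\nu\hat D(\pi)-\frac{984\nu kL}n\ \le\ \Phi(t^*)+\nu\mathrm{Var}(\hat b)\ \le\ \hat R(\pi')+\nu\hat D(\pi').$$

*Proof.* For any encoder, Pythagoras' theorem gives
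$$\hat R(\pi')+\nu\hat D(\pi')=F(\pi',t^*)+\nu\mathrm{Var}(\hat b)+\nu Q(\pi'),\qquad Q(\pi')=\mathbb E\|\mathbb E[\hat b\mid Z]-t^*_Z\|^2.\tag{4}$$
This proves the second inequality. For the first, set
$$\xi_i=\|\hat b(x_i)-t^{i-1}_{z_i}\|^2-\|\hat b(x_i)-t^*_{z_i}\|^2,\qquad w_i=\hat b(x_i)-t^*_{z_i},$$
and use the notation of Lemma 6. All iterates lie in the unit ball, so $|\xi_i|\le4$.

*Step 1: one codeword.* Fix $z$, and index its visits by $l=1,\dots,N_z$. Let $e_l$ be the value of $t_z-t_z^*$ after $l$ visits. The update reads $e_l=e_{l-1}+\frac2{l+1}(w_l-e_{l-1})$, with $\|w_l-e_{l-1}\|\le2$. Also $\xi_l=\|w_l-e_{l-1}\|^2-\|w_l\|^2$. Expanding gives
$$\xi_l\le\frac{l-1}2\|e_{l-1}\|^2-\frac{l+1}2\|e_l\|^2+\frac8{l+1},\qquad\xi_l^2\le16\|e_{l-1}\|^2,\qquad w_l=\frac{l+1}2e_l-\frac{l-1}2e_{l-1}.$$
In particular, $W_z=\frac12\big(N_ze_{N_z}+\sum_{l=1}^{N_z}e_l\big)$. Put $\Delta_z=\frac12\big(N_z\|e_{N_z}\|^2+\sum_{l=1}^{N_z}\|e_l\|^2\big)$. Summing over $l$, and using Cauchy–Schwarz for the last bound, we get
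$$\sum_l\xi_l\le8L-\Delta_z,\qquad\sum_l\xi_l^2\le64+32\Delta_z,\qquad\|W_z\|^2\le N_z\Delta_z.\tag{5}$$

*Step 2: conditional expectations.* For $|x|\le1/2$ we have $e^{-x-x^2}\le1-x$. With $x=\xi_i/64$, this gives $\mathbb E_{i-1}\exp(\mathbb E_{i-1}x-x-x^2)\le1$. Apply Markov's inequality to the product over $i$. With probability at least $1-e^{-L}$,
$$\sum_i\mathbb E_{i-1}\xi_i\le\sum_i\xi_i+\frac1{64}\sum_i\xi_i^2+64L .$$
Together with (5), this yields
$$\sum_i\mathbb E_{i-1}\xi_i+\frac12\sum_z\Delta_z\le73kL.\tag{6}$$
The encoder $\pi^i$ minimizes $F(\cdot,t^{i-1})$ and is independent of $x_i$. Hence
$$\nu\,\mathbb E_{i-1}\xi_i=F(\pi^i,t^*)-\Phi(t^{i-1})\ge F(\pi^i,t^*)-\Phi(t^*)\ge0 .$$
Since $F$ is linear in the encoder, $F(\pi,t^*)-\Phi(t^*)\le\frac\nu n\sum_i\mathbb E_{i-1}\xi_i$.

*Step 3: the optimal adversary.* We have $nQ(\pi)=\sum_z\|\bar W_z\|^2/\bar N_z$, with $0/0=0$. A term with $\bar N_z<100L$ is at most $400L$. By Lemma 6 and (5), any other term is at most $2\|W_z\|^2/\bar N_z+32L\le4\Delta_z+32L$. Therefore, by (6),
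$$F(\pi,t^*)-\Phi(t^*)+\nu Q(\pi)\le\frac\nu n\Big(\sum_i\mathbb E_{i-1}\xi_i+4\sum_z\Delta_z+400kL\Big)\le\frac{984\nu kL}n .$$
Now apply (4). ∎

**Proof of Theorem 3.** Every $[k]$-valued encoder satisfies $U\ge\mathrm{Var}(a)-R$. Conversely, let $Z^*$ be any representation. The vector $\mathbb E[a\mid Z^*]$ lies in the closure of $\mathcal C$. Round it to the nearest codeword and call the resulting encoder $\pi^*$. Pythagoras' theorem and Lemma 1(ii) give
$$R(\pi^*)\le\mathrm{Var}(a)-U(Z^*)+h^2,\qquad D(\pi^*)\le D(Z^*).\tag{7}$$

Put $\zeta=\sqrt\nu\,\eta_S$ and $\Gamma=984\nu kL/n$. It suffices to consider $Z^*$ with $J_\nu(Z^*)\ge0$, so that $\nu D(Z^*)\le1$. By (3),
$$\nu\hat D(\pi^*)\le\nu D(Z^*)+2\zeta+\zeta^2 .$$
Lemma 7 with a constant $\pi'$ gives $\nu\hat D(\pi)\le4+\Gamma$. By (3) again,
$$\nu D(\pi)\le\nu\hat D(\pi)+4\zeta+\Gamma+2\zeta^2 .$$
Lemma 7 with $\pi'=\pi^*$ now yields
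$$J_\nu(Z^*)-J_\nu(\pi)\le h^2+2\Gamma+8\eta_Y+6\zeta+3\zeta^2 .$$
Take the supremum over $Z^*$. ∎

**Proof of Corollary 3.1.** Apply Lemma 7 with exact pilots and let $n\to\infty$. This gives $\Phi(t^*)+\nu\mathrm{Var}(b)=\inf_\pi(R+\nu D)$. Combine it with (7) and $U\ge\mathrm{Var}(a)-R$. ∎

## D Proof of Theorem 4

Put $\zeta=\eta_S/\sqrt\epsilon$. We show that the output $\pi$ has $D(\pi)\le\epsilon$ and
$$R(\pi)\le R(\pi^*)+C(\kappa+\eta_Y+\zeta)\quad\text{for every $[k]$-valued $\pi^*$ with }D(\pi^*)\le\epsilon.\tag{8}$$
The theorem then follows from (7). Only (3) and Lemma 7 are used, so (8) also holds for the classification cost of Section 5.2. The case $\kappa\ge1/2$ is trivial, so assume $\kappa<1/2$.

*Step 1: accuracy of the estimates.* Condition on the first batch and fix $j\ge1$. Write $D_j=D(\pi_j)$, $m_z=\mathbb E[\psi(S)\mid Z=z]$ and $\mu=\mathbb E\psi(S)$.

Apply Lemma 6 to the second batch with $w_i=\psi(s_i)-m_{z_i}$. Here $\bar W_z=0$ and $\bar N_z=n\mathbb P(Z=z)$. The quantity $\bar N_z\|\tilde m_{jz}-m_z\|^2$ is at most $64L$ if $\bar N_z\ge100L$, and at most $400L$ otherwise. The same argument with one codeword handles $\tilde\mu$. Thus
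$$\mathbb E\|\tilde m_{jZ}-m_Z\|^2\le400kL/n,\qquad\|\tilde\mu-\mu\|^2\le400L/n .$$

Now condition on the second batch too. The variable $\Xi=\|\psi(S)-\tilde\mu\|^2-\|\psi(S)-\tilde m_{jZ}\|^2$ satisfies $|\Xi|\le4$ and
$$\mathbb E\Xi=D_j+\|\tilde\mu-\mu\|^2-\mathbb E\|\tilde m_{jZ}-m_Z\|^2,\qquad\mathbb E\Xi^2\le16\,\mathbb E\|\tilde m_{jZ}-\tilde\mu\|^2\le48\Big(D_j+\frac{800kL}n\Big).$$
Bernstein's inequality gives $|D_j^{\rm emp}-D_j|\le C(\sqrt{D_jL/n}+kL/n)$. Use $\sqrt{D_j}\le(D_j+\epsilon)/\sqrt\epsilon$, and apply Hoeffding's inequality to $R_j^{\rm emp}$. For $C_0$ large enough,
$$|D_j^{\rm emp}-D_j|\le\kappa(D_j+\epsilon),\qquad|R_j^{\rm emp}-\hat R(\pi_j)|\le\kappa\qquad(0\le j\le n).\tag{9}$$
The probability that (9), or Lemma 7 for some $\nu_j$, fails is at most $(n(5+8kn)+4n+2)e^{-L}\le\delta$. We work outside this event.

*Step 2: invariance.* The linear program is feasible, since $\theta_0=1$ satisfies its constraint. By (9), any feasible $\theta$ has
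$$(1-\kappa)\sum_j\theta_jD_j\le(1-2\kappa)\epsilon+\kappa\epsilon .$$
Lemma 1(ii) gives $D(\pi)\le\epsilon$.

*Step 3: a good mixture exists.* We may assume $\zeta\le1$, since (8) is otherwise trivial. Put $\epsilon'=(1+\zeta)^2\epsilon$, so that $\hat D(\pi^*)\le\epsilon'\le4\epsilon$. Linear programming duality gives
$$\min_\theta\Big\{\sum_j\theta_j\hat R(\pi_j):\sum_j\theta_j\hat D(\pi_j)\le\epsilon'\Big\}=\max_{\nu\ge0}\min_j\big\{\hat R(\pi_j)+\nu(\hat D(\pi_j)-\epsilon')\big\}.$$
If $\nu\ge4/\epsilon$, the term $j=0$ is nonpositive. Otherwise choose $j\ge1$ with $\nu\le\nu_j\le\nu+4/(n\epsilon)$. By Lemma 7, its term is at most
$$\hat R(\pi^*)+(\nu_j-\nu)\epsilon'+984\nu_jkL/n\le\hat R(\pi^*)+C\kappa .$$
So a minimizer $\theta$ of the left side has $\sum_j\theta_j\hat R(\pi_j)\le\hat R(\pi^*)+C\kappa$.

*Step 4: making it feasible.* By (3) and Minkowski's inequality, $\sum_j\theta_jD_j\le(1+2\zeta)^2\epsilon\le(1+8\zeta)\epsilon$. By (9),
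$$\sum_j\theta_jD_j^{\rm emp}\le(1+2\kappa+12\zeta)\epsilon .$$
Multiply $\theta$ by $(1-2\kappa)/(1+2\kappa+12\zeta)\ge1-4\kappa-12\zeta$, and give the remaining mass to $\pi_0$. The new vector is feasible in Algorithm 2, and $\hat R$ has increased by at most $16\kappa+48\zeta$. Optimality of the returned vector, together with (9) and (3), gives (8). ∎

## E Proof of Theorem 5

Let $N=n/\nu$ in (a) and $N=n\epsilon$ in (b).

For the upper bounds, choose a codebook with $h^2+k/N\le2\rho(N)$, so that $k\le10n$. Apply Theorems 3 and 4 with $\delta=1/n$, using batches of size $\lfloor n/3\rfloor$ in (b). The failure event contributes at most $2/N\le2\rho(N)$. When the claimed rate equals $1$, use a constant encoder.

For the lower bounds, first take $k_S(s,s')=\mathbf 1\{s=s'\}$, so that the vectors $\psi(s)$ are orthonormal. Fix two symbols $\oplus,\ominus$, and put
$$\mu=\tfrac12(\psi(\oplus)+\psi(\ominus)),\qquad v=\tfrac1{\sqrt2}(\psi(\oplus)-\psi(\ominus)).$$
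Then $\mu+\beta v$ is the embedding of a probability law whenever $|\beta|\le1/\sqrt2$. Every point of $\mathcal C$ is likewise the embedding of a law of $Y$. By hypothesis, $\mathcal C$ contains a segment $\{o+te:|t|\le1/2\}$ with $\|e\|=1$.

In each construction, $X$ is finite and includes a sign $A=\pm1$, and $Y$ and $S$ are independent given $X$. We write $q=\mathbb E(\mathbb E[A\mid Z])^2$. It suffices to prove a separate bound for each term.

### E.1 The term $N^{-1/2}$ in (b)

Let $X=A$ be uniform, $a=o+Ae/2$ and $b=\mu+\beta Av$. Then $U=q/4$ and $D=\beta^2q$. Compare $\beta=\sqrt\epsilon$ with $\beta'=\beta+1/(4\sqrt n)\le5\beta/4$. In both cases supply the pilots that are exact for $\beta$.

The two values of $\mathbb P(S=\oplus\mid A)$ differ by $(32n)^{-1/2}$, and the Bernoulli variances exceed $1/5$. The Kullback–Leibler divergence between the sample laws is therefore at most $5/32$. By Pinsker's inequality, their total variation distance is at most $0.28$.

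Under $\beta'$, validity forces $q\le\beta^2/\beta'^2$ with probability at least $35/36$. Under $\beta$, this event thus has probability at least $1/2$, while $\mathcal T(\epsilon)=1/4$. Hence the worst-case loss $\mathfrak M$ in (b) satisfies
$$\mathfrak M\ge\frac18\Big(1-\frac\beta{\beta'}\Big)\ge\frac1{40\sqrt N}.\tag{10}$$

For the other terms we bound the expectation of
$$G=\mathcal T(\epsilon)-U(Z)+\nu(D(Z)-\epsilon).$$
In (a) we may choose $\epsilon\ge0$ freely, because $V_\nu-J_\nu\ge G$. In (b) we may choose any $\nu\le1/\epsilon$. Indeed, validity and $D\le1$ give $\mathbb EG\le\mathfrak M+1/N$, which is at most $41\mathfrak M$ by (10).

### E.2 The pilot errors

Let $m=8n$, and let $X=(j,\iota,A)$ be uniform on $[m]\times\{\pm1\}^2$. Draw hidden independent fair signs $\sigma_j$, and put $\omega=\iota\sigma_j$. Set
$$a=o+\tfrac14(A+\kappa_1\omega)e,\qquad b=\mu+\beta(A-\kappa_2\omega)v .$$
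The pilots omit the terms in $\omega$. Take $\kappa_1=\min\{1,4\eta_Y\}$. Take $\kappa_2=\min\{\frac12,4\sqrt\nu\,\eta_S\}$ in (a), and $\kappa_2=\min\{\frac12,\eta_S/\sqrt{8\epsilon}\}$ in (b). Determine the remaining parameters by
$$\nu\beta^2=1/16,\qquad\epsilon=\beta^2(1-\kappa_2)^2/2 .$$
Then $\beta(1+\kappa_2)\le1/\sqrt2$ and $\nu\le1/\epsilon$. The pilot errors are $\kappa_1/4\le\eta_Y$ and $\beta\kappa_2\le\eta_S$.

The encoder $(A+\omega)/2$ has $D=\epsilon$ and $U=(1+\kappa_1)^2/32$. For the learned encoder, put $w=\mathbb E[\omega\,\mathbb E[A\mid Z]]$. Expanding squares gives
$$U\le\tfrac1{16}(q+2\kappa_1w+\kappa_1^2),\qquad D\ge\beta^2(q-2\kappa_2w).$$
It follows that $G\ge(\kappa_1+\kappa_2)(1-4w)/32$.

Now $w=\frac1m\sum_j\sigma_jw_j$, where the numbers $w_j\in[-1,1]$ depend only on the encoder. Given the sample, the signs with unobserved $j$ remain fair. So $\mathbb Ew\le n/m$ and $\mathbb EG\ge(\kappa_1+\kappa_2)/64$.

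### E.3 The term $\rho(N)$

Choose $\epsilon=0$ in (a), and $\nu=1/(1100\epsilon)$ in (b). In both cases
$$\nu\epsilon\le1/1100,\qquad N\nu\ge n/1100,\qquad\nu\ge1/1100 .$$
Put $H^2=\rho(N)/2\le5/2$, $h=H/2000$ and $m=\lfloor\nu/(96h^2)\rfloor$. Since $\nu\ge96h^2$, we have $m\ge\nu/(192h^2)$.

*Centers.* The definition of $\rho$ gives $\mathcal N(H)\ge NH^2$. Greedy selection thus yields a finite set of at least $NH^2$ points $p\in\mathcal C$, pairwise more than $H$ apart. For $\ell=(p,\chi)$ with $\chi=\pm1$, define
$$y_\ell=o+\chi e/4+(p-o)/16 .$$
We have $\chi\langle y_\ell-o,e\rangle\ge1/8$, and distinct centers are at least $14h$ apart. Each point $y_\ell\pm he$ is a convex combination of $p$ and a point of the segment, so it lies in $\mathcal C$. The number of pairs $(\ell,j)$ with $j\in[m]$ is at least $2NH^2m\ge34n$.

*Distributions.* Let $P_0$ be the uniform law of $X=(\ell,j,\iota,A)$, where $\iota,A\in\{\pm1\}$. Given signs $\sigma=(\sigma_{\ell j})$, put $\omega=\iota\sigma_{\ell j}$. Let $P_\sigma$ have density $1+\omega A/2$ with respect to $P_0$, and set $a=y_\ell+hAe$.

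With probability $1/2$, the attribute $S$ is the symbol $(j,\iota)$. Otherwise it is $\oplus$ or $\ominus$, with probabilities $(1\pm\sqrt{8\epsilon}\,\chi)/2$. The functions $a$ and $b$ do not depend on $\sigma$, and we supply them as pilots. Under every $P_\sigma$, the triple $(\ell,j,\iota)$ is uniform, and
$$D=\tfrac14D_1+\epsilon\big(1-\mathbb E(\chi-\mathbb E[\chi\mid Z])^2\big),\qquad D_1=\mathrm{Var}\big(\mathbb E[\psi(j,\iota)\mid Z]\big).$$

*An encoder that knows $\sigma$.* Release $(\ell,A')$. If $A=-\omega$, set $A'=A$. Otherwise set $A'=A$ with probability $1/3$, and $A'=0$ with probability $2/3$. Then $A'$ takes the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, independently of $(\ell,j,\iota)$. So $D=\epsilon$. The prediction $y_\ell+hA'e$ shows that $\mathcal T(\epsilon)\ge\mathrm{Var}(a)-h^2/2$.

*An arbitrary encoder.* For $u\in\mathcal H_Y$, define
$$\Lambda(u)=h^{-2}\Big(\|a-u\|^2-\nu\epsilon\,(\chi-\mathrm{sgn}\langle u-o,e\rangle)^2\Big).$$
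The subtracted term vanishes unless $\|u-y_\ell\|\ge1/8$, so it is at most $256\nu\epsilon\|u-y_\ell\|^2$. Call $u$ *near* if $\|u-y_\ell\|<7h$. For near $u$, we have $\Lambda(u)=\|a-u\|^2/h^2$. For all other $u$, we have $\|a-u\|\ge\frac67\|u-y_\ell\|$, and so
$$\Lambda(u)\ge49\Big(\frac{36}{49}-\frac{256}{1100}\Big)\ge24 .$$

Let $\tau=\tau(Z)$ be a bounded real function, and let $\hat\ell=\hat\ell(Z)$ be an index. Put $\hat\omega=\iota\sigma_{\hat\ell j}$. The vector
$$t=\frac{\tau}{24m}\sum_{j',\iota'}\iota'\sigma_{\hat\ell j'}\,\psi(j',\iota')$$
is a function of $Z$ and is orthogonal to $\mathbb E\psi(j,\iota)$. Hence $D_1\ge\mathbb E[2\langle t,\psi(j,\iota)\rangle-\|t\|^2]$ under every law $P_{\sigma'}$ of the family. Since $\nu/4\ge24mh^2$, the value of $G$ under $P_{\sigma'}$ satisfies
$$\frac{G_{\sigma'}}{h^2}+\frac12\ \ge\ \mathbb E_{\sigma'}\Big[\Lambda\big(\mathbb E_{\sigma'}[a\mid Z]\big)+2\tau\hat\omega-\frac{\tau^2}{12}\Big].\tag{11}$$

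*Flipping the unobserved signs.* Draw $\sigma$ uniformly, and then draw the sample. Obtain $\sigma'$ by flipping $\sigma_{\ell j}$ for every pair $(\ell,j)$ absent from the sample. The likelihood is unchanged, so $\mathbb EG_\sigma=\mathbb EG_{\sigma'}$.

Fix the sample, $\sigma$ and the learned encoder. Let $u(Z)=\mathbb E_\sigma[a\mid Z]$ and $u'(Z)=\mathbb E_{\sigma'}[a\mid Z]$. Let $\hat\ell$ index a center closest to $u$. Let $\alpha$ and $\alpha'$ be $\langle u-y_{\hat\ell},e\rangle/h$ and $\langle u'-y_{\hat\ell},e\rangle/h$, clipped to $[-1,1]$. Put
$$\tau=(5\alpha+3\alpha')/4,\qquad\tau'=-(3\alpha+5\alpha')/4 .$$
Then $|\tau|,|\tau'|\le2$ and $\tau^2+\tau'^2\le4(\alpha^2+\alpha'^2)$.

Apply (11) to $P_\sigma$ with $\tau$, and to $P_{\sigma'}$ with $\tau'$, using the same $\hat\omega$. Write the sum of the right sides as one expectation, with $X\sim P_0$ and the same encoder. In each bracket, the terms other than $\Lambda$ total at least $-5$. We bound the integrand in three cases.

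1. The pair $(\ell,j)$ was observed. Both densities are at most $3/2$ and $\Lambda\ge0$, so the integrand is at least $-15$.
2. The pair was not observed, and $u$ or $u'$ is not near. The densities are $1/2$ and $3/2$ in some order. The integrand is at least $12-10=2$.
3. The pair was not observed, and both are near. Then $\hat\ell=\ell$ and $\hat\omega=\omega$, so the integrand is at least
$$\Big(1+\frac{\omega A}2\Big)\Big[(A-\alpha)^2+2\tau\omega-\frac{\tau^2}{12}\Big]+\Big(1-\frac{\omega A}2\Big)\Big[(A-\alpha')^2+2\tau'\omega-\frac{\tau'^2}{12}\Big].$$
The terms linear in $\alpha,\alpha',\tau,\tau'$ sum to
$$A[\tau-\tau'-2(\alpha+\alpha')]+\omega[2(\tau+\tau')-(\alpha-\alpha')]=0 .$$
The rest is at least $2+\frac12(\alpha^2+\alpha'^2)-\frac18(\tau^2+\tau'^2)\ge2$.

The first case has $P_0$-probability at most $1/34$. Therefore $(G_\sigma+G_{\sigma'})/h^2+1\ge2-17/34$. Taking expectations gives $\mathbb EG\ge h^2/4=c\,\rho(N)$.

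### E.4 The Gaussian kernel

Each construction uses finitely many symbols. Given $0<\vartheta<1/2$, place them so far apart in $\mathbb R$ that their Gram matrix has spectrum in $[1-\vartheta,1+\vartheta]$. Run the constructions with $\eta_S/2$ in place of $\eta_S$, so that the pilots remain admissible.

Every value of $D$ changes by a factor in $[1-\vartheta,1+\vartheta]$. Erasing the output with probability $\vartheta$ shows that $\mathcal T(\epsilon)$ decreases by at most $\vartheta$. Hence $G$ decreases by at most $(1+\nu)\vartheta$, and the bound (10) decreases by $O(\vartheta)$. Let $\vartheta\to0$. ∎

## F Pilot Estimates

Let $\hat b$ be the kernel ridge estimate
$$x\mapsto\sum_{i,i'}\psi(s_i)\big[(\mathbf K_X+\sqrt n\,\mathbf I)^{-1}\big]_{ii'}\,k_X(x_{i'},x),$$
projected onto the unit ball. We follow the leave-one-out argument of Zhang (2003).

Fit $n+1$ points with the same penalty $\sqrt n$. Every leverage is at most $1/(1+\sqrt n)$. Each leave-one-out residual is therefore at most $1+n^{-1/2}$ times the fitted residual, in norm. By exchangeability, the expected squared prediction error before projection is at most
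$$(1+n^{-1/2})^2\inf_{f\in\mathcal H_X\otimes\mathcal H_S}\big\{\mathbb E\|f(X)-\psi(S)\|^2+n^{-1/2}\|f\|^2\big\}.$$
The infimum is at most one, and projection does not increase the distance to $b$. Subtracting $\mathbb E\|b(X)-\psi(S)\|^2$ gives
$$\mathbb E\|\hat b-b\|_{L^2}^2\le\inf_f\big\{\|f-b\|_{L^2}^2+n^{-1/2}\|f\|^2\big\}+3n^{-1/2}.$$
The right side tends to zero by Assumption 1. The same argument applies to $\hat a$. ∎
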